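# Deterministic MPC Algorithms for MIS and Matching, Parameterized by Arboricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give deterministic Massively Parallel Computation algorithms for maximal independent set and maximal matching on graphs of arboricity $\alpha$, with local memory $O(n^\delta)$ for any constant $\delta>0$. With global memory $n^{1+\delta}\alpha^{O(1)}$, they take $O(\log\alpha/\sqrt{\log n}+\log\log n)$ rounds. The previous bounds were $O(\sqrt{\log\alpha}\log\log\alpha+\log\log n)$ randomized rounds with $\tilde O(n+m)$ global memory [Ghaffari, Grunau, Jin, DISC'20] and $O(\log\alpha+\log\log n)$ deterministic rounds [Fischer, Giliberti, Grunau, SPAA'23]. We also obtain $O(\sqrt{\log\alpha}+\log\log n)$ rounds with global memory $n(\alpha\log n)^{O(1)}$, and $O(\log\alpha+\log\log n)$ rounds with global memory $O(n+m)$. The algorithms use exponential local time to build small pseudorandom generators that do not depend on the input graph.

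## 1 Introduction and Related Work

This paper concerns maximal independent set (MIS) and maximal matching in the Massively Parallel Computation (MPC) model. We recall the model and the known bounds, and then state our results.

### 1.1 Massively Parallel Computation

In MPC [KSV10], a graph with $n$ vertices and $m$ edges is spread over machines with $S$ words of *local memory* each. In a round, every machine computes arbitrarily within its memory, and then sends and receives at most $S$ words. The combined memory of the machines is the *global memory*. We work in the strongly sublinear regime, where $S=O(n^\delta)$ for a constant $0<\delta<1$.

### 1.2 State-of-the-Art

Ghaffari and Uitto [GU19] solve both problems in $\tilde O(\sqrt{\log\Delta})+O(\log\log n)$ randomized rounds, where $\Delta$ is the maximum degree. Improving on [BBD+19], Ghaffari, Grunau and Jin [GGJ20] obtain $O(\sqrt{\log\alpha}\log\log\alpha+\log\log n)$ randomized rounds with $\tilde O(n+m)$ global memory, for arboricity $\alpha$.

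Deterministically, Czumaj, Davies and Parter [CDP21b] obtain $O(\log\Delta+\log\log n)$ rounds. Fischer, Giliberti and Grunau [FGG23] improve this to $O(\log\alpha+\log\log n)$ rounds with $O(m+n^{1+\delta})$ global memory. With linear global memory they need $O(\log\alpha\cdot\log\log_\alpha n)$ rounds, or $\alpha^{O(1)}+O(\log\log n)$. Recent work [BLMU26] still lists the bounds of [GGJ20, FGG23] as the best known.

With heavy local computation, $O(\log\log\Delta+\log\log\log n)$ deterministic rounds suffice when $\Delta=2^{\log^{o(1)}n}$ [CDP21a]. That paper also derandomizes arbitrary algorithms, but non-uniformly and with polynomially many machines.

### 1.3 Our Contribution

We derandomize the theorem of [GGJ20] and reduce its round complexity. Hidden constants may depend on $\delta$, and $\alpha$ is known to the algorithms.

**Theorem 1.** *MIS and maximal matching can be computed deterministically in $O(\log\alpha/\sqrt{\log n}+\log\log n)$ MPC rounds, with $O(n^\delta)$ local memory and $n^{1+\delta}\alpha^{O(1)}$ global memory.*

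This is $O(\log\log n)$ for all $\alpha\le2^{\sqrt{\log n}\log\log n}$, and $O(\sqrt{\log n})$ on every graph. For $\alpha$ below a small power of $n$, rescaling $\delta$ gives the global memory $O(n^{1+\delta})$ of [FGG23]. Our second result saves memory.

**Theorem 2.** *With $O(n^\delta)$ local memory, both problems can be solved deterministically*

1. *in $O(\sqrt{\log\alpha}+\log\log n)$ rounds with $n(\alpha\log n)^{O(1)}$ global memory, and*
2. *in $O(\log\alpha+\log\log n)$ rounds with $O(n+m)$ global memory.*

For polylogarithmic arboricity, the second item gives the $O(\log\log n)$ rounds of [GGJ20] with no randomness and linear global memory.

The results have two costs. For larger arboricity, Theorems 1 and 2(1) need more global memory than [GGJ20]. Also, the machines find the generators of Lemma 8 by exhaustive search, within their memory. All other local computation takes polynomial time.

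### 1.4 Preliminaries and Notations

Logarithms are binary, and $n$ is sufficiently large. We write $N[v]$ and $N[Y]$ for closed neighborhoods. For a nonnegative function $\pi$, let $\pi(Y)$ be its sum over $Y$ and $\|\pi\|$ its total sum.

Sorting and prefix sums take $O(1)$ rounds [GSZ11]. So do summing over neighborhoods, updating labels in stored balls, and doubling the radius of stored balls [LW10] when their squared size fits in a machine.

We use Freedman's inequality [Fre75]: a martingale with increments at most $b$ and total conditional variance at most $V$ moves by more than $a$ with probability at most $2\exp(-a^2/(2V+2ab/3))$.

*Removing* an independent set $I$ deletes $N[I]$. Removing a matching deletes its vertices.

**Lemma 3** ([FGG23], Theorem 1.1 and Section 4). *With $O(n^\delta)$ local and $O(n+m)$ global memory, one can deterministically find an independent set, or a matching, whose removal (a) leaves maximum degree $\alpha^{O(1)}$, in $O(\log\log n)$ rounds, or (b) deletes a constant fraction of the edges, in $O(1)$ rounds.*

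We always apply (a) first. The line graph then has size $n\alpha^{O(1)}$ and can be built in $O(1)$ rounds. It therefore suffices to solve MIS on a graph with at most $n^2$ vertices whose closed neighborhoods have size at most $\Delta=\alpha^{O(1)}$. Here $\Delta\le4n$ is a power of two.

## 2 MIS and Matching

This section proves Theorem 1. After an overview, Section 2.2 gives the structure of the algorithm. Section 2.3 describes a randomized LOCAL subroutine, and Section 2.4 runs it on pseudorandom samples. Sections 2.5 and 2.6 give the MPC implementation and its memory requirement.

### 2.1 Overview

**Review of earlier algorithms.** Ghaffari and Uitto cut the desire-level algorithm of [Gha16] into phases. In a phase of $k$ steps, overloaded vertices wait, and the vertices that can be marked form a graph of degree about $2^{O(k)}$. Its radius-$O(k)$ balls fit in a machine when $k$ is a small multiple of $\sqrt{\log n}$, so about $\log\Delta/k$ phases suffice.

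We keep this plan and pipeline the collection of balls, following the idea of [GGJ20]. We finish by shattering, as in [BEPS16]. Building generators by exhaustive search in MPC comes from [CDP21a].

**New techniques.** The obstacle is the choice of the sparse graph. Before that choice, the outcome at a vertex depends on a ball of size $\Delta^k$, too large for a generator that fits in a machine.

We design a variant of Ghaffari's local computation algorithm [Gha22], whose sleeping rule inspired our charges. Our variant is evaluated depth-first with $2^{O(k)}$ requests. At any moment, the messages of the vertices discovered so far have only $2^{O(k)}$ possible joint values. We show that the effect of one more request therefore has a short local description. A small generator can then replace true randomness one request at a time.

This gives an additive error of $2^{-\Theta(k)}$, too large for shattering. However, the bound survives conditioning on earlier explorations. Repeating an exploration then shows that every single step behaves correctly with very high probability. This is what gives the bound $\log\alpha/\sqrt{\log n}$.

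### 2.2 Definitions and algorithm structure

Let $Z$ be a power of two with $\log n\le Z\le n^\varepsilon$, and set
$$k=\lceil\sqrt{\log Z}\rceil,\quad K=2^k,\quad D=c_0k,\quad \Lambda=16^D,\quad d=\Lambda^{40},\quad B=Z^{800},\quad Q=Z^{c_1}.$$
The constant $c_0$ is fixed in Lemma 7. Until Section 2.6, exponents in $Z^{O(1)}$ are absolute and do not depend on $c_1$. We choose $c_1$ much larger than all of them, and then $\varepsilon$ small in terms of $c_1$ and $\delta$.

Note that $\Lambda^{O(1)}\le Z$ and $\Lambda^{O(D)}=Z^{O(1)}$. A quantity is *negligible* if it is $Z^{-\omega(1)}$; an example is $Z^{O(D)}e^{-\Omega(\Lambda)}$.

An *epoch* receives a graph $G_0$ with $n_0$ vertices and closed neighborhoods of size at most $\Delta$, where $\Delta\ge K$. It is *sparse* if $\Delta\le Z$. Otherwise it is *dense*, and we require $Z\ge n^\varepsilon/2$. Put
$$\Delta_*=\min\{\Delta,Z\},\qquad s=\lceil\log Z/\log\Delta_*\rceil\le k,\qquad T=192\lceil\log\Delta_*/k\rceil .$$
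Then $Z\le\Delta_*^s\le Z^2$ and $\Delta_*^{192}\le K^T\le\Delta_*^{384}$.

**Lemma 4.** *In $O(T+\log k)$ rounds and $n_0(Z\Delta)^{O(1)}$ global memory, an epoch removes an independent set and sets aside at most $n_0/Z$ vertices. After a sparse epoch, no other vertex remains. After a dense epoch, the other remaining vertices induce closed neighborhoods of size at most $\Delta/Z$.*

**Algorithm 1 (one epoch).** Give each vertex a *rate* $r(v)=1/\Delta$ and counters $\mu(v)=f(v)=0$. Run $T$ phases, each as follows.

1. Let $A=\{v:\mu(v)=0\}$. Compute an independent set $I\subseteq A$ as in Section 2.5, and remove it.
2. A remaining vertex $v$ *fails* if $r(A\cap N[v])>K^{\mu(v)-2}/2$ in the remaining graph. If it fails, increase $\mu(v)$ and $f(v)$ by one. Otherwise set $\mu(v)\gets\max\{0,\mu(v)-1\}$.
3. Multiply the rates by $K$ on $A$, and by $K^{-2}$ elsewhere.

Call $v$ *unlucky* if finally $f(v)>T/12$. A dense epoch sets aside the remaining unlucky vertices. A sparse epoch first solves the small components that they form.

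**Observation 5.** *At the start of every phase, $r(N[v])\le K^{\mu(v)}$. At the end, the remaining vertices that are not unlucky induce closed neighborhoods of size at most $\Delta/\Delta_*^{80}$.*

*Proof.* If $v$ fails, $r(N[v])$ grows by a factor of at most $K$. Otherwise it becomes at most $K^{\mu-1}/2+K^{\mu-2}\le K^{\mu-1}$, where $\mu$ is the old counter. This proves the invariant.

A vertex lies outside $A$ in at most $2f(v)$ phases. If it is not unlucky, it therefore ends with $r(v)\ge K^{T/2}/\Delta$ and $r(N[v])\le K^{T/12}$. The size bound follows from $K^{5T/12}\ge\Delta_*^{80}$. ∎

### 2.3 The LOCAL algorithm

Here the graph is the one induced by $A$. Its rates are powers of two, and $r(N[u])\le1$.

A *slot* is a triple $e=(u,t,i)$ of a vertex, a *step* $1\le t\le D$, and an integer $|i|<t$. Two slots are adjacent if their vertices are equal or adjacent. A vertex set also denotes the set of its slots. We fix an order of the slots that is increasing in the step.

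A *law* $\pi$ gives each slot a probability, which is zero or a power of two. A *configuration* $\omega$, the set of *present* slots, includes the slots independently with these probabilities. The law is *$\lambda$-bounded* if $\pi(N[e])\le\lambda$ whenever $\pi(e)>0$. The *ideal law* is
$$\pi(u,t,i)=\min\{1,2^ir(u)\}.$$
It satisfies $\pi(Y)\le2^{D+1}r(Y)$ for every vertex set $Y$.

Given a configuration, the algorithm is deterministic. Every vertex starts at level $\ell_0(u)=0$, and step $t$ is as follows.

- The *lifetime* $\tau(e)$ of $e=(u,t,i)$ is the least $j\in\{1,\dots,t-1\}$ with $|i-\ell_j(u)|>t-1-j$, or $t$ if there is none. Levels move by one per step, so $\tau(e)=t$ exactly when $i=\ell_{t-1}(u)$. In that case $e$ is *active*.
- The *charge* of $e$ is $8^{\tau(e)}$. Let $C_t(u)$ be the total charge of the present slots at $N[u]$ with step at most $t$. Call $u$ *covered* if a slot at $N[u]$ won in an earlier step.
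- A present active slot $(u,t,i)$ *wins* if $u$ is not covered and $C_t(u)-8^t\le8^t/4$.
- The vertex $u$ *rises*, meaning $\ell_t(u)=\ell_{t-1}(u)+1$, if it is not covered and $C_t(u)\le8^t/4$. Otherwise it *falls* by one level.

The output $I$ is the set of vertices with a winning slot. It is independent: adjacent active slots of one step block each other, and later neighbors of a winner are covered.

Equivalently, each present slot of step $t$ announces its lifetime in round $2t-1$ and whether it wins in round $2t$. Each announcement is a function of earlier announcements of present neighbors. The two announcements form the slot's *history*, which depends only on its radius-$2D$ ball among the present slots. Let $\mathrm{av}(\pi,Y)$ be the probability that no slot of $Y$ wins.

A *test* on a slot set $Y$ is the event that $Y$ has at most $\Lambda^3$ present slots, with total charge at most $a$ and at most $a'$ winners, for given $a,a'$. A *list* is $Y$ or a set $N[e]$. A *request* names an interval of a list within one step. It *discovers* the first present slot of the interval, or learns that there is none. A transcript of requests is *settled* if it determines the histories of all slots it discovers.

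**Lemma 6.** *Every test is decided by an exploration of at most $\Lambda^4$ requests, using only $Y$ and lists $N[e]$ of discovered slots, such that:*

*(a) Every discovered slot ends a path of fewer than $2D$ edges that starts in $Y$ and consists of discovered slots. Steps do not increase along it, and no step occurs three times.*

*(b) Before each request, the histories of the discovered slots take at most $8^D$ joint values over all configurations consistent with the transcript.*

*(c) At the end, for each $t$, the requests in steps below $t$ form a settled transcript.*

*Proof.* We define two procedures for a present slot $e=(u,t,i)$.

$\mathrm{Life}(e)$ computes $\ell_1(u),\ell_2(u),\dots$ until $\tau(e)$ is known. It makes one scan through the present slots of $N[e]$, calling Full on each. To obtain $\ell_j(u)$, it continues the scan until the total charge exceeds $8^j/4$ or the steps up to $j$ are exhausted.

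$\mathrm{Full}(e)$ first does the work of $\mathrm{Life}(e)$. If $e$ is active, it then scans the other present slots of $N[e]$ with step at most $t$, stopping if their total charge exceeds $8^t/4$. It calls Full on those of earlier steps and Life on those of step $t$. This decides whether $e$ wins.

The exploration calls Full on the present slots of $Y$ in order, stopping after $\Lambda^3+1$ of them. The call stack is the path in (a).

We claim that $\mathrm{Life}(e)$ makes at most $8^{\min\{\tau(e),t-1\}}$ calls and $\mathrm{Full}(e)$ at most $\min\{8^{\tau(e)},8^t/2\}$, counting the call itself. Use induction on $t$. In a scan up to level $j\ge1$, all slots but the last have total charge at most $8^j/4$, and the last costs at most $8^j/2$. So Life costs at most $1+\frac34 8^j\le8^j$. For an active slot, Full costs at most $8^{t-1}+8^t/4+8^{t-1}=8^t/2$. This proves the claim. Each call accounts for at most $2D+2$ requests, so the total is at most $\Lambda^4$.

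A finished Full call determines the history of its slot. So does a finished Life call, because its caller is an adjacent, present, active slot of the same step, which prevents it from winning. Calls never make requests in later steps. This proves (c).

For (b), only the slots $e_1,\dots,e_p$ on the stack are undetermined, and $p\le2D$. Let their steps be $t_1\ge\dots\ge t_p$, and put $t_{p+1}=0$. Since $e_j$ called $e_{j+1}$, we have $t_{j+1}\le\tau(e_j)\le t_j$. The number of joint histories is at most $\prod_j2(t_j-t_{j+1}+1)\le2^{2D}2^D$. ∎

We next measure progress. For a vertex set $Y$ with $r(Y)\le1$, let
$$\chi(Y)=\mathbf 1[I\cap Y=\emptyset]\cdot r(Y\setminus N[I]).$$
Call a law $\pi'$ *faithful at $Y$* if it is $1$ wherever the ideal law is $1$, and the following holds except with negligible probability under $\pi'$. For every $t$, given the steps before $t$, drawing step $t$ from $\pi'$ instead of the ideal law changes each of these quantities by $O(1/\Lambda)$:

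- the probability of a step-$t$ winner in $Y$, and in $N[u]$ for each $u\in Y$;
- the probability that $w$ rises at step $t$, for each $w\in N[Y]$;
- the expectation of $C_t(u)-C_{t-1}(u)$, for each $u\in Y$.

The ideal law is faithful everywhere.

**Lemma 7.** *Let $Y_1,\dots,Y_p$, with $p\le k$, have rate at most $1$ each and pairwise distance at least $5$. Under a law faithful at all of them, $\mathbb E\prod_j\chi(Y_j)\le K^{-4p}$ up to a negligible term.*

*Proof.* Put $\eta=2^{-10}$, $\gamma=\eta/3$ and $P_t(u)=2^{\ell_t(u)}r(u)$. If $P_{t-1}(u)=1$, the active slot of $u$ is surely present and $u$ falls. Hence $P_t(u)\le1$ always, and under the ideal law the active slot has probability $P_{t-1}(u)$.

We construct two random weights. Each is a product of one factor per step, whose conditional expectation given the earlier steps is at most $1$ under the ideal law.

*First weight.* Fix a set $Y$ and the steps before $t$. Let $y=P_{t-1}(Y)$, let $R$ be the part of this sum on the vertices that rise, and let $W$ count the step-$t$ winners in $Y$. Then $P_t(Y)=y/2+3R/2$.

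Let $E_u$ be the event that $u$ is not covered and that $C_t(u)$, without the active slot of $u$, is at most $8^t/4$. Rising implies $E_u$. The vertex wins exactly when $E_u$ holds and that slot is present, and these two events are independent. So $\mathbb EW\ge\mathbb ER$.

Winning is decreasing in the presence of other slots, so $\mathbb EW^2\le(1+y)\mathbb EW$. By Cauchy–Schwarz, $\Pr[W>0]\ge\mathbb ER/(1+y)$.

Let $\xi=(\eta+P_t(Y))/(\eta+y)$. Since $1/2\le\xi^\gamma\le1+\gamma(\xi-1)$,
$$\mathbb E\big[\xi^\gamma\mathbf 1[W=0]\big]\le1+\gamma\frac{3\,\mathbb ER-y}{2(\eta+y)}-\frac{\Pr[W>0]}2\le1-\frac{\gamma y}{2(\eta+y)}\le e^{-\gamma\mathbf 1[y>\eta]/4}.$$
The middle inequality uses $3\gamma=\eta$ and $\eta(1+y)\le\eta+y$. Let $H(Y)$ count the steps with $P_{t-1}(Y)>\eta$. The first weight is
$$M(Y)=\mathbf 1[I\cap Y=\emptyset]\left(\frac{\eta+P_D(Y)}{\eta+r(Y)}\right)^{\gamma}e^{\gamma H(Y)/4}.$$

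*Second weight.* Fix $u$, and define
$$y_t=P_{t-1}(N[u]),\qquad x_t=\frac{C_t(u)}{8^t(\eta+y_t)},\qquad \zeta_t=\frac{C_t(u)-C_{t-1}(u)}{8^t(\eta+y_t)},\qquad x_0=0 .$$
A slot $(w,t,i)$ of lifetime $t-j$ has $i\le\ell_{t-1-j}(w)+j\le\ell_{t-1}(w)+2j$. Such slots at $N[u]$ have total probability at most $2\cdot4^jy_t$ and charge $8^{t-j}$ each. So the conditional expectation of $\zeta_t$ is at most $4$. The second weight is
$$M'(u)=e^{-32\eta D}\prod_t(1+8\eta\zeta_t).$$

Since $y_t\ge y_{t-1}/2$, we have $x_t\le x_{t-1}/4+\zeta_t$. Therefore
$$\prod_t(1+8\eta\zeta_t)\ge\prod_t\frac{1+8\eta x_t}{1+2\eta x_{t-1}}\ge\prod_t\frac{1+8\eta x_t}{1+2\eta x_t}\ge1.6^{H'},$$
where $H'$ counts the steps with $8\eta x_t>1$.

*Combining them.* Suppose $u\notin N[I]$ and $\ell_D(u)<D/2$. Then $u$ fell more than $D/4$ times, each time with $y_t>\eta$ or $8\eta x_t>1$. So $H(N[u])\ge D/8$ or $H'\ge D/8$. Either way, $M(N[u])+M'(u)\ge e^{\gamma D/32}/2$.

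The vertices of $Y$ with $\ell_D\ge D/2$ have total rate at most $\min\{1,2^{-D/2}P_D(Y)\}\le(2^{-D/2}P_D(Y))^\gamma$. Hence
$$\chi(Y)\le2e^{-\gamma D/32}\Big(M(Y)+\sum_{u\in Y}r(u)\big(M(N[u])+M'(u)\big)\Big).$$

Under a faithful law, each factor has conditional expectation at most $1+O(1/\Lambda)$, except at exceptional pasts. At those we replace it by zero, which costs a negligible term because $\chi\le1$.

Given the past, the factors for $Y_j$ depend only on step-$t$ slots within distance $2$ of $Y_j$. They are thus independent for different $j$. Expanding the product gives the bound $(12e^{-\gamma D/32})^p$. We choose $c_0$ so that $12e^{-\gamma D/32}\le K^{-4}$. ∎

### 2.4 LOCAL simulation with pseudorandom samples

A *seed* $\theta$ assigns to every slot a multiple of $1/B$ in $[0,1)$.

**Lemma 8.** *There is a list $\Theta$ of $Q^{O(1)}$ seeds, constructible in space $Q^{O(1)}$, with the following property. For every nondeterministic circuit of size at most $Q$ reading bits of a seed, the acceptance probabilities under a uniform $\theta\in\Theta$ and under a truly random seed differ by at most $1/Q$.*

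*Proof.* There are $2^{O(Q\log Q)}$ such circuits on $Q^6$ input positions. By Hoeffding's inequality, some list of $Q^{O(1)}$ strings of length $Q^6$ fools all of them with error $1/(2Q)$. Exhaustive search finds one in polynomial space.

Index the bits of a seed by integers up to $n^{O(1)}$. For each listed string and each of the first $Q^5$ primes $p$, form the seed whose $j$-th bit is bit $j\bmod p$ of the string. Two indices collide for $O(\log n)$ primes. So the inputs of a circuit collide with probability at most $1/(2Q)$. ∎

From now on, seeds are uniform in $\Theta$. A function $\rho$ from slots to powers of two in $[1/B,1]$ is *admissible* for $\pi$ if every slot has $\rho(e)=1$ or $\pi(e)/\rho(e)\le1/d$. The *thinned law* is
$$\pi^\theta(e)=\mathbf 1[\theta(e)<\rho(e)]\cdot\pi(e)/\rho(e).$$

**Lemma 9.** *If $\pi(Y)\le\lambda$ and $\Lambda\le\lambda\le Z^{O(1)}$, then $\Pr_\theta[\pi^\theta(Y)>2\lambda]\le3/Q$.*

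*Proof.* Select each $e\in Y$ independently with probability $\pi(e)/\rho(e)$. Consider the event that more than $3\lambda/2$ selected slots have $\theta(e)<\rho(e)$. It has probability at least $1/2$ for any $\theta$ with $\pi^\theta(Y)>2\lambda$, and negligible probability for a truly random seed.

Except with negligible probability, at most $2B\lambda$ slots are selected. The event is then a small circuit in $\theta$, and Lemma 8 applies. ∎

**Lemma 10.** *Let $2\le\lambda\le2\Lambda^2$, and let $X$ contain every slot $e$ with $\pi(e)>0$ and $\pi(N[e])>\lambda$. There is $\nu\ge0$ on the slots, with*
$$\|\nu\|\le Z^{O(1)}\sum_{e\in X}\pi(e)\big(1+\pi(N[e])\big),$$
*such that for every $Y$, a present path of at most $2D$ edges joins $X$ to $Y$ with probability at most $\nu(Y)$. In particular, setting $\pi$ to zero on $X$ changes $\mathrm{av}(\pi,Y)$ by at most $\nu(Y)$.*

*Proof.* Let $\nu(e')$ be the expected number of present simple paths of at most $2D$ edges that end at $e'$ and have exactly their first slot in $X$. The paths of length $j\ge1$ starting at $e$ contribute at most $\pi(e)\pi(N[e])\lambda^{j-1}$ in total. ∎

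The next lemma is the main step. Conditioning on a transcript means fixing the slots it reveals and drawing the others independently.

**Lemma 11.** *Let $\pi$ be $\Lambda^2$-bounded with all positive values at least $1/(dB)$, and let $\rho$ be admissible. Depending on $\theta$, one can declare some slots, and some sets $Y$ with $\pi(Y)\le\Lambda^2$, to be* bad, *so that the following hold.*

1. *Each slot or set is bad with probability at most $Z^{O(1)}/Q$. Every $e$ with $\pi^\theta(N[e])>2\Lambda^2$ and every $Y$ with $\pi^\theta(Y)>2\Lambda^2$ is bad.*
2. *Let $F$ be a test on a set $Y$ that is not bad. Let $\pi'$ equal $\pi$ or $\pi^\theta$ on each step, and let $\mathcal T_0$ be a settled transcript of at most $\Lambda^{16}$ requests. Then*
$$\big|\Pr\nolimits_{\pi'}[F\mid\mathcal T_0]-\Pr\nolimits_\pi[F\mid\mathcal T_0]\big|\le\Lambda^{-5}+\Lambda^4\Pr\nolimits_{\pi'}[\text{exploring $F$ discovers a bad slot}\mid\mathcal T_0].$$

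*Proof.* Discard the slots with $\pi(e)=0$. Every list then has at most $\Lambda^2dB=Z^{O(1)}$ slots.

*Describing one request.* Let $\mathcal T$ be the transcript, including $\mathcal T_0$, before a request in a list $L$. Let $P$ be the set of slots it has discovered. Let $J$ consist of the unrevealed slots of the requested interval that precede its first slot in $P$. The answer is determined by the first present slot $x$ of $J$, with $x=\bot$ if there is none.

For a configuration $\omega$, let $\omega_x$ be $\omega$ overwritten by $\mathcal T$ and by the outcome $x$. Let $\phi(x)$ indicate whether $F$ holds in $\omega_x$.

For a set $X$, let $X^+$ contain the slots joined to $X$ by a path of at most $2D$ edges whose interior slots lie in $\omega$. Put $R=L^+$, and call $R'=R^+$ the *region*. The *local data* consist of the ordered, labeled slot graph on $N[R']$, together with $L$, $\omega\cap R'$ and $Y\cap R'$. We claim that, if $|N[R']|\le Z^{O(1)}$, then $J$ and $\phi$ can be computed in polynomial time from the local data and $\Lambda^{17}$ bits of advice.

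By Lemma 6(b), and since $\mathcal T_0$ is settled, there are at most $8^D$ candidates $z$ for the joint history of $P$. In the *clamped run* on $\omega_x$, the slots of $P$ announce what $z$ prescribes, and the others follow the algorithm. A slot of $P$ is *content* if the algorithm, applied to what it hears, produces its prescribed announcements. By induction on rounds, all slots of $P$ are content exactly when $z$ is the true history. In that case the clamped run is the true run.

What a slot computes in the clamped run depends only on paths of at most $2D$ edges whose interior lies in $\omega_x\setminus P\subseteq\omega\cup\{x\}$. If such a path reaches $L$, its portion up to the first slot of $L$ shows that it started in $R$. The configurations $\omega_x$ differ only on $L$. So the computations of slots outside $R$ do not depend on $x$.

A path starting in $R$ stays in $R'$, as one sees by splitting it at $x\in R$. So the computations of slots in $R$ need only the clamped run on $\omega_x\cap R'$.

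The advice contains the following.

- The restriction of $\mathcal T$ and of the current request to $R'$. A list meeting $R'$ is $Y$ or $N[e]$ with $e\in N[R']$, so each request takes $O(\log Z)$ bits.
- For each candidate $z$: its restriction to $P\cap R'$; whether all slots of $P\setminus R$ are content; and the number, total charge and number of winners of the present slots in $Y\setminus R$.
- The thresholds of $F$.

This is $O(8^D\Lambda^{16}\log Z)\le\Lambda^{17}$ bits. To compute $\phi(x)$, find the candidate for which all slots are content, and read off the test. This proves the claim. Malformed advice is decoded as $J=\emptyset$.

*Few seeds err.* Say that $\theta$ *errs* on $(L,Y,\omega)$ if two conditions hold. First, $|N[R']|\le Z^c$, for an absolute constant $c$ fixed below. Second, some advice gives a pair $(J,\phi)$ for which the expectations of $\phi(x)$ under $\pi^\theta$ and under $\pi$ differ by more than $\Lambda^{-10}$.

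Fix the advice, and let $\theta$ be truly random. The expectation under $\pi^\theta$ is multilinear in the values $\pi^\theta(e)$, with partial derivatives at most $1$ in absolute value. Its mean is the expectation under $\pi$.

Exposing the slots one at a time gives a martingale with increments at most $1/d$ and total variance at most $\pi(L)/d\le\Lambda^2/d$. Freedman's inequality bounds the deviation probability by $2e^{-\Lambda^{18}/3}$. A union bound over the advice leaves a negligible probability. Erring is decided by a nondeterministic circuit of size $Z^{O(1)}$, so $\theta\in\Theta$ errs with probability at most $2/Q$.

*Bad slots and sets.* Draw $\omega$ from $\pi$. Call it *tame* if every slot within distance $10D$ of $Y$ has at most $\Lambda^3$ neighbors in $\omega$. There are $Z^{O(D)}$ such slots, so tameness fails with negligible probability.

For tame $\omega$, every list that the exploration can use has $|N[R']|\le Z^{O(1)}$; this fixes $c$. Moreover, only $Z^{O(1)}$ lists have a region that meets $Y$, since they are lists $N[e]$ with $e\in N[(Y^+)^+]$, or $Y$ itself. For all other lists, the local data are the same as for $Y=\emptyset$.

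Declare $e$ bad if $\theta$ errs on $(N[e],\emptyset,\omega)$ with probability above $\Lambda^{-10}$ over $\omega$. Declare $Y$ bad if, with probability above $\Lambda^{-10}$, $\omega$ is tame and $\theta$ errs on $(L,Y,\omega)$ for some $L$ whose region meets $Y$. Also declare bad the slots and sets named in item 1. Markov's inequality and Lemma 9 prove that item.

*Hybrid argument.* Answer the first $j$ requests according to $\pi'$ and the rest according to $\pi$. Consecutive hybrids differ in the law of one answer $x$. After that answer, $F$ has probability $\mathbb E_\omega\phi(x)$, where $\omega$ is drawn from $\pi$ independently of the transcript.

If the list is not $N[e]$ for a bad $e$, this request changes the probability of $F$ by at most $4\Lambda^{-10}$. One term is the permitted deviation, and three cover the $\omega$ that are not tame or on which $\theta$ errs. Summing over at most $\Lambda^4$ requests proves item 2. ∎

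A *stage* takes a $\lambda$-bounded law $\pi$ and thins it with
$$\rho(e)=\min\{1,\max\{1/B,\ d\,\pi(e)\}\}.$$
It then *cleans* the law by setting to zero every slot with $\pi^\theta(N[e])>2\lambda$. The result is $2\lambda$-bounded.

Suppose $\lambda\le\Lambda^2$. Since $\pi^\theta\le B\pi$, Lemmas 9 and 10 show that cleaning changes $\mathrm{av}(\cdot,Y)$ by at most $\nu(Y)$ in expectation, for some $\nu$ with $\|\nu\|\le\|\pi\|Z^{O(1)}/Q$.

We apply $g=\lceil\log_Z\Delta\rceil=O(1/\varepsilon)$ stages with independent seeds to the ideal law $\pi$, starting with $\lambda=\Lambda$. Call the result $\pi_g$.

The positive values of $\pi$ are at least $2^{-D}K^{-2T}/\Delta\ge B^{-g}$. A stage maps a surviving value $x$ to $\max\{x,\min\{Bx,1/d\}\}$. So the positive values of $\pi_g$ are at least $1/d$, and its support has degree at most $2^g\Lambda d$.

**Lemma 12.** *In a dense epoch there is $\nu$ with $\|\nu\|\le\|\pi\|Z^{O(1)}/Q$ such that every $Y$ with $\pi(Y)\le\Lambda$ satisfies $\mathbb E\,\mathrm{av}(\pi_g,Y)\le\mathrm{av}(\pi,Y)+1/\Lambda+\nu(Y)$.*

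*Proof.* Consider one stage, and write $\pi$ for its input. It is $\lambda$-bounded with $\lambda\le2^g\Lambda\le\Lambda^2/2$. Suppose that $\pi(Y)\le\lambda$.

For the analysis only, let $\sigma=\pi/\rho$ and $\kappa=\max\{\sigma,1/d\}$. Retain each slot independently with probability $\sigma/\kappa$. Let $\bar\pi$ be $\rho\kappa$ on retained slots and zero elsewhere. Averaging over the retained set turns $\bar\pi$ into $\pi$ and $\bar\pi^\theta$ into $\pi^\theta$.

Except with negligible probability, $\bar\pi$ and $Y$ satisfy the hypotheses of Lemma 11. This follows from a Chernoff bound and a union bound over all slots, using $Z\ge n^\varepsilon/2$.

Apply that lemma with the empty transcript to the test that no slot of $Y$ wins. The cap $\Lambda^3$ has negligible effect when $Y$ is not bad. By Lemma 6(a), we can bound the probability of discovering a bad slot by applying Lemma 10 to $\bar\pi^\theta$. The resulting $\nu$ does not depend on $Y$, and its expected total is at most $\|\pi\|Z^{O(1)}/Q$. Including cleaning, the stage increases the expectation of $\mathrm{av}$ by at most $2\Lambda^{-5}+\nu(Y)$.

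Now sum over the stages. By Lemma 9, the assumption on $Y$ fails at some stage with probability at most $3g/Q$. Also, each stage at most doubles the expected total of the law, because $\Pr[\theta(e)<\rho(e)]\le\rho(e)+1/Q\le2\rho(e)$. ∎

For each current vertex $v$, partition $A\cap N[v]$ into exactly $K^{\mu(v)}$ possibly empty *groups* of rate at most $1$. This is possible by Observation 5, since the rates on $A$ are powers of two that are at most $1$.

**Lemma 13.** *In a sparse epoch, where $g=1$, call $v$* good *if $\pi^\theta$ is faithful at all its groups. The expected number of vertices that are not good is at most $n_0Z^{O(1)}/Q$.*

*Proof.* Lemma 11 applies directly to the ideal law. The support $U$ of $\pi^\theta$ has values at least $1/d$.

The quantities in the definition of faithfulness are given by $Z^{O(1)}$ tests within distance $3$ of $v$. For step $t$, we use the following.

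- For a winner, we use a test on the step-$t$ slots of the set concerned.
- For the rise of $w$, we use the slots of $N[w]$ up to step $t$, with $a=8^t/4$ and $a'=0$.
- For the expected charge, we use the step-$t$ slots of $N[u]$, and sum over the thresholds $a<\Lambda^4$.

When these sets are not bad, the caps and the remaining tail have negligible effect. It then suffices to match each conditional test probability within $4\Lambda^{-5}$.

Call $v$ *spoiled* if one of these sets is bad, or if a bad slot ends a path of at most $2D$ edges that starts within distance $4$ of $v$ and continues in $U$. On a shortest such path, all slots but the last have at most $2\Lambda^2d$ neighbors in $U$. Since $\Delta\le Z$, each bad slot spoils $Z^{O(1)}$ vertices. So the expected number of spoiled vertices is as claimed. We show that every other vertex is good.

Fix one of its tests $F$, for step $t$. Draw the steps before $t$ from $\pi^\theta$. Then draw $\Lambda^{11}$ independent pairs of copies of step $t$, one copy from $\pi^\theta$ and one from $\pi$. Explore $F$ in each copy in turn, and let $\beta_j$ be the difference of the two outcomes in pair $j$.

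Before pair $j$, what is known about the earlier steps is a settled transcript of at most $\Lambda^{16}$ requests, by Lemma 6(c). By Lemma 6(a), no exploration can discover a bad slot. Lemma 11 therefore puts the conditional expectations of both outcomes within $\Lambda^{-5}$ of the same number. By Azuma's inequality, the average of the $\beta_j$ has absolute value at most $3\Lambda^{-5}$, except with probability $e^{-\Omega(\Lambda)}$.

Given all steps before $t$, the $\beta_j$ are independent, and their common mean is the difference we want to bound. By Chebyshev's inequality, their average is within $\Lambda^{-5}$ of that mean with probability at least $1/2$. So the mean exceeds $4\Lambda^{-5}$ in absolute value only with probability $e^{-\Omega(\Lambda)}$. A union bound over the tests finishes the proof. ∎

### 2.5 Algorithm in detail

We simulate every tuple of seeds $(\theta_1,\dots,\theta_{g+1})$ in parallel. The first $g$ define the stages. To spend only $O(1)$ rounds per phase, we start collecting its balls $h=\lceil\log 2D\rceil$ phases early.

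For $0\le j\le h$, define a law on the slots of all current vertices by
$$\pi^{(j)}(u,t,i)=\mathbf 1[\mu(u)\le j]\cdot\min\{1,K^j2^ir(u)\}.$$
It is $K^{2j}\Lambda$-bounded, and $\pi^{(0)}$ is the ideal law. Let $\hat U^{(j)}$ be its support after the $g$ stages. Let $U^{(j)}$ be the support obtained if cleaning is omitted.

The next phase's $\pi^{(j)}$ is at most the current $\pi^{(j+1)}$. Both $\rho$ and the value after thinning are nondecreasing in the input value. Hence the next phase's $U^{(j)}$ is contained in the current $U^{(j+1)}$.

Set $S^{(j)}=\hat U^{(j)}$ in the first phase, and also whenever $j=h$. Otherwise, let $S^{(j)}$ be the intersection of $\hat U^{(j)}$ with the previous phase's $S^{(j+1)}$. We maintain the following invariant.

**Property 14.** *Every slot of $S^{(j)}$ has its radius-$2^{h-j}$ ball in $S^{(j)}$ stored on one machine.*

The first phase establishes this in $O(h)$ rounds. Later, we restrict the previous balls of $S^{(j+1)}$ to the new $S^{(j)}$ and double their radius once. The balls for $j=h$ are read from the graph. Both operations take $O(1)$ rounds.

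The present slots are those $e\in S^{(0)}$ with $\theta_{g+1}(e)<\pi_g(e)$. The stored balls determine the winners, and thus an independent set $I$ for each tuple.

**Lemma 15.** *In each phase there is $b\ge0$ on the vertices, with $\|b\|\le n_0Z^{O(1)}/Q$, such that for a uniform tuple and any $v_1,\dots,v_p$ at pairwise distance at least $7$ in $G_0$, with $1\le p\le s$,*
$$\Pr[v_1,\dots,v_p\text{ all fail}]\le(2K^2)^p\Big(2K^{-4p}+\sum_jb(v_j)\Big).$$

*Proof.* We may assume that all $v_j$ are still in the graph. The indicator that $v$ fails is at most $2K^2$ times the average of $\chi(Y)$ over its groups. So it suffices to show, for any groups $Y_j$ of the $v_j$, that
$$\mathbb E\prod_j\chi(Y_j)\le2K^{-4p}+\sum_jb(v_j).\tag{1}$$

Expand the product over choices $u_j\in Y_j$, with weights $\prod_jr(u_j)$ that sum to at most $1$. Each term is the event that no slot wins in $Y=\bigcup_j(Y_j\cup N[u_j])$. This set has ideal mass at most $2s\,2^{D+1}\le\Lambda$. We account for the two remaining differences between our algorithm and a run under $\pi_g$.

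The first is the loss of $X=\hat U^{(0)}\setminus S^{(0)}$. A slot of $X$ belonged to $U^{(j)}\setminus\hat U^{(j)}$ exactly $j$ phases earlier, for some $j\le h$. The laws of that phase are fixed and do not depend on the tuple now being averaged.

Such a slot is cleaned at one stage, with probability at most $3/Q$. It passes each other stage with probability at most $2\rho(e)$. The product of its $g$ values $\rho(e)$ is at most $d\,\pi^{(j)}(e)$, and each is at least $1/B$. So it lies in that set with probability at most $\pi^{(j)}(e)Z^{O(1)}/Q$.

Since $r\le K^T/\Delta$, every $\|\pi^{(j)}\|$ is at most $n_0Z^{O(1)}/\Delta$. Thus $\mathbb E|X|\le n_0Z^{O(1)}/(\Delta Q)$, and Lemma 10 bounds the effect of losing $X$.

The second difference is the use of $\theta_{g+1}$ in place of true randomness. Except with probability $3g/Q$, we have $\pi_g(Y)\le2^g\Lambda$. The event is then computed by a circuit of size $Z^{O(1)}$, so the error is at most $1/Q$.

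In a dense epoch $p=1$, and we combine these bounds with Lemmas 7 and 12. In a sparse epoch we combine them with Lemmas 7 and 13 and the bound on cleaning. The uniform errors total at most $K^{-4p}$, because $K^s\le Z^{O(1)}$.

Let $\nu$ be the sum of the averaged error functions, so $\|\nu\|\le n_0Z^{O(1)}/(\Delta Q)$. Then (1) holds with
$$b(v)=\nu(N[v])+\sum_{u\in A\cap N[v]}r(u)\,\nu(N[u])+\Pr[v\text{ is not good}],$$
where the last term is omitted in a dense epoch. The first two terms sum over $v$ to at most $\Delta(1+K^T)\|\nu\|$. ∎

A *chain* is a sequence of $s$ vertices with pairwise distances at least $7$ in $G_0$ and consecutive distances exactly $7$. There are at most $n_0Z^7$ chains, and each vertex lies in at most $sZ^7$. Each phase selects the tuple that minimizes the new value of
$$\Phi=\sum_{\text{chains}}\ \prod_{j=1}^sK^{f(v_j)}.$$
Removed vertices keep their value of $f$. If $s=1$, chains are single vertices. Otherwise they are listed from the radius-$8s$ balls of $G_0$, which we collect once in $O(\log k)$ rounds.

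*Proof of Lemma 4, apart from memory.* A phase multiplies the weight of a chain by at most $\prod_j(1+K\mathbf 1[v_j\text{ fails}])$. Expanding and applying Lemma 15 bounds the expected factor by
$$2(1+2/K)^s+(1+2K^3)^s\sum_jb(v_j).$$
Weights never exceed $K^{sT}\le Z^{O(1)}$. By the choice of $c_1$, the selected tuple gives $\Phi_{\rm new}\le3^s\Phi+n_0$. So finally $\Phi\le4^{sT}n_0Z^7$.

A chain of unlucky vertices has weight at least $K^{sT/12}$. As $k\ge48$ and $K^{sT}\ge Z^{192}$, there are at most $n_0Z^7K^{-sT/24}\le n_0/Z$ such chains. With Observation 5, this settles dense epochs.

In a sparse epoch, Observation 5 shows that only unlucky vertices remain. If the remaining component of some vertex $v$ lies within distance $7s$ of $v$ in $G_0$, then $v$ sees it in its ball, and we remove its lexicographically first MIS. All other vertices are set aside.

Each vertex $v$ set aside has a path in its component to a vertex at distance more than $7s$. Start with $v_1=v$, and let $v_{j+1}$ follow the last vertex of that path within distance $6$ of $v_j$. This produces a chain of unlucky vertices starting at $v$. So at most $n_0/Z$ vertices are set aside.

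Setup takes $O(\log k)$ rounds, and each phase takes $O(1)$. ∎

### 2.6 Memory requirement

The set $S^{(j)}$ has degree at most $2^gK^{2j}\Lambda d$, and its stored balls have radius at most $4D/2^j$. Since $j/2^j\le1$, their size is $2^{O(k^2)}=Z^{O(1)}$. The radius-$8s$ balls are used only in sparse epochs, where $\Delta^{8s}\le Z^{16}$. The generator takes space $Q^{O(1)}$. For small enough $\varepsilon$, all of these, and their squares, fit in $n^\delta$ words.

Neighborhood sums are computed by sorting, so no machine has to hold a large neighborhood. There are $|\Theta|^{g+1}=(Z\Delta)^{O(1)}$ tuples, with an exponent independent of $\varepsilon$. The global memory is therefore $n_0(Z\Delta)^{O(1)}$. This completes the proof of Lemma 4.

*Proof of Theorem 1.* Let $Z$ be the largest power of two that is at most $n^\varepsilon$. Whenever a degree bound is below $K$, raise it to $K$.

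A *pass* runs dense epochs with bounds $\Delta,\Delta/Z,\dots$ while the bound exceeds $Z$, and then one sparse epoch. Each epoch works on the remaining vertices not yet set aside. Vertices set aside are deleted if they become dominated.

A pass has $O(1)$ epochs and shrinks the graph by a factor $\Omega(Z)$. So $O(1)$ passes complete the MIS. Each epoch takes $O(\log\Delta/\sqrt{\log n}+\log\log n)$ rounds, and $\Delta=\alpha^{O(1)}$. For small $\varepsilon$, the global memory is $n^{1+\delta}\alpha^{O(1)}$. ∎

## 3 Reducing the Global Memory

**High-Level Overview.** To prove Theorem 2, we start with a small $Z$. Each epoch shrinks the graph and frees memory for a larger $Z$, in the spirit of [BBD+19, FGG23]. To avoid paying the setup cost in every late epoch, we keep the collected balls.

### 3.1 Details and Analysis

*Proof of Theorem 2(1).* If $\Delta>n^\varepsilon/2$, Theorem 1 already gives the claim. Otherwise, start with the least power of two $Z\ge\max\{\Delta,\log n\}$, and run sparse epochs with degree bound $\max\{\Delta,K\}$.

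An epoch uses $n_0Z^{c_2}$ memory, for an absolute constant $c_2$, and leaves at most $n_0/Z$ vertices. After each epoch, increase $\log Z$ by $\lfloor(\log Z)/c_2\rfloor$, up to the limit $Z\le n^\varepsilon$. The product $n_0Z^{c_2}$ never increases, so the global memory is $n(\alpha\log n)^{O(1)}$. After $O(\log\log n)$ epochs the graph is empty.

While $K<\Delta$, we have $\log\Delta\le\log Z\le\log^2\Delta$. There are $O(\log\log\Delta)$ such epochs, each taking $O(\log\Delta/\sqrt{\log Z}+\log\log\Delta)$ rounds. The first terms form a geometric series, so the total is $O(\sqrt{\log\Delta})$.

Once $K\ge\Delta$, we have $T=192$. The radius-$8D$ balls of the whole remaining graph now have size $K^{O(D)}=Z^{O(1)}$, which we include in $c_2$. They contain every ball that an epoch needs, so with them stored an epoch takes $O(1)$ rounds.

We collect these balls once, in $O(\log\log n)$ rounds. Between epochs, $D$ at most doubles. Deleting the removed vertices and doubling the radius once therefore restores the balls. These epochs take $O(\log\log n)$ rounds in total. ∎

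*Proof of Theorem 2(2).* After Lemma 3(a), apply Lemma 3(b) $O(\log\Delta+\log\log n)$ times. If $\Delta>n^\varepsilon/2$, this removes every edge.

Otherwise it leaves at most $m/(\Delta\log n)^c$ edges, for a constant $c$ of our choice. Decide the isolated vertices, pass to the line graph if a matching is wanted, and run the algorithm above. For large $c$, its global memory is $O(n+m)$. ∎
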